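# Comparison and Optimal Timing of Periodic Epidemic Processes on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When is one periodic pattern of contacts and interventions safer than another, whatever the network? We answer this question for the continuous-time mean-field susceptible-infected-susceptible (SIS) model on connected undirected networks with heterogeneous rates. A schedule switches between, or blends, finitely many modes, and is piecewise $C^1$. We prove that a schedule $u$ eradicates the epidemic on every network on which a schedule $w$ does if, and only if, $w$ can be *folded* onto $u$ by a random change of time obeying two explicit conditions. When no folding exists, a ring network separates the two schedules.

We then study intermittent control. Suppose there is one mode between campaigns and one during them, possibly with added healing doses of convex cost. Then identical, evenly spaced campaigns are optimal among all strategies with a given duty cycle, campaign rate and dose budget, including aperiodic and feedback strategies. A version without added doses holds exactly in discrete time, for integer lengths and under a step-size condition. For three or more modes in rotation, making the timing regular can destroy eradication, and we find the exact speed-up that makes it safe on all networks.

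## I. Introduction

School terms, work shifts and seasons make contact networks vary in time. Closures and treatment campaigns add a second rhythm, which a health authority can choose. Gracy, Paré, Sandberg and Johansson [1] relate eradication in a periodic SIS model to the spectral radius of one matrix product. Their simulations also show that a controller acting during only part of the period can suffice.

This raises the question of *when* to act. The spectral test evaluates one schedule on one known network. A planner has infinitely many schedules to choose from, and rarely knows the network. The most useful conclusions therefore have the form: this schedule is at least as safe as that one, on every network. The present paper characterizes all such conclusions for undirected networks, and uses the characterization to find optimal intermittent controls.

### Related Works

Thresholds for a given time-varying network are obtained in [1], [2], [3]. Stability under arbitrary switching and the design of stabilizing switching laws are treated in [4]. Choosing a good switching law is hard in general: in discrete time, stabilizability is NP-hard for two nonnegative matrices [5]. Periodic closures are optimized in [6] for a model with latency, with periodicity imposed from the outset.

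Two network-independent comparisons are known for symmetric problems. Averaging the coefficients in time cannot increase the growth rate, and neither can speeding up the whole schedule. For parabolic equations see [7], [8]. For systems with symmetric coupling see [9], which is the closest earlier result. The same effects on temporal networks are studied in [10].

Reflection and rearrangement in time are used in [11] for the opposite problem of maximizing growth. For a different intermittent model, [12] reports that longer and more heterogeneous switching times favor spreading. We know of no earlier necessary and sufficient condition for comparing two schedules, and of no proof that even spacing minimizes the growth rate.

Several of our tools are borrowed:

- The functional in Lemma 3 comes from the large deviations of occupations and currents [13].
- The duality in Proposition 3 follows the closed-measure method of Lagrangian dynamics [14].
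- The proof of Theorem 3 uses a Donsker–Varadhan functional [15].
- Certifying a universal inequality by a random map is analogous to the method of [16] for homomorphism counts.

### Contributions

For connected undirected networks, we prove the following.

1. One periodic schedule is at least as safe as another on every network if, and only if, a folding exists (Theorem 1).
2. With two modes, evenly spaced identical campaigns are optimal among all strategies within a budget (Theorem 2). Without added doses, one spectral radius decides whether any strategy can eradicate the epidemic (Corollary 1). Theorem 3 gives this test for the discrete-time model of [1], with integer lengths and a step-size condition.
3. With three or more modes in rotation, equalizing the durations is safe on every network exactly when it is accompanied by an explicit speed-up (Theorem 4). If switching is confined to fixed slots, the most evenly spread schedule need not be optimal, even with two modes (Proposition 4).

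### Outline

Section II formulates the problem and Section III collects preliminaries. Section IV presents the comparison theorem. Section V treats intermittent control, and Section VI gives the limits of regular timing. Section VII concludes. The longer proofs are in the Appendix.

### Notation

The spectral radius is $\rho(\cdot)$ and the all-ones vector is $\mathbf 1$. We write $y\gg0$ if all entries of $y$ are positive. A matrix is Metzler if its off-diagonal entries are nonnegative. We set $\mathbb T_q=\mathbb R/q\mathbb Z$, and $\Delta$ is the probability simplex in $\mathbb R^m$.

For a bounded measurable matrix function $L$, the transition matrix of $\dot y=L(t)y$ from time $0$ is $\Phi(t)$. If $L$ has period $p$, its growth rate is $\lambda(L)=p^{-1}\log\rho(\Phi(p))$.

## II. Problem Formulation

The infection levels $x\in[0,1]^n$ of $n\ge2$ agents obey

$$\dot x=\big((I-X)B(t)-D(t)\big)x,\qquad X=\operatorname{diag}(x).\tag{1}$$

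Here $B(t)$ contains the infection rates and $D(t)$ the healing rates. The cube $[0,1]^n$ is invariant, and $x=0$ is the disease-free equilibrium (DFE). Global asymptotic stability (GAS) refers to this cube.

A *network* is a family of modes $(B_s,D_s)$, $s=1,\dots,m$, satisfying the following assumption. We put $L_s=B_s-D_s$.

**Assumption 1.** Each $B_s$ is symmetric, nonnegative and irreducible. Each $D_s$ is diagonal and nonnegative. ■

A *schedule* is a periodic function $w:\mathbb R\to\Delta$ with finitely many pieces per period, each $C^1$ up to its endpoints. It acts through

$$B(t)=\sum_s w_s(t)B_s,\qquad D(t)=\sum_s w_s(t)D_s .$$

We write $\lambda(w)$ for the growth rate of $B-D$. We say that $w$ *eradicates* if the DFE is GAS. A *switching schedule* takes values only in the vertices of $\Delta$, so that one mode is active at a time. General schedules also cover smooth seasonal forcing and static averages.

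We have two objectives:

1. Characterize the pairs $u,w$ such that $u$ eradicates on every network, of any size, on which $w$ does.
2. Find the best timing of a control that can be active for only part of the time.

## III. Preliminaries

The first lemma is the classical threshold result [2]. We include a proof because our coefficients may be discontinuous.

**Lemma 1.** Let $B,D$ in (1) be periodic, bounded and measurable. Suppose that, for every $t$, $B(t)$ is nonnegative and irreducible and $D(t)$ is nonnegative and diagonal. If $\lambda(B-D)\le0$, the DFE is GAS. Otherwise no nonzero solution tends to $0$. ■

*Proof:* A positive coordinate stays positive. By irreducibility, the zero coordinates cannot form a fixed nonempty proper set during a time interval. Hence nonzero solutions satisfy $x(t)\gg0$ for $t>0$. This step does not use periodicity.

The Perron–Frobenius theorem gives a periodic $z\gg0$ with $\dot z=\lambda z-(B-D)^\top z$. Then

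$$\tfrac{d}{dt}z^\top x=\lambda z^\top x-\sum_i z_ix_i(Bx)_i .$$

If $\lambda\le0$, this is negative whenever $x\gg0$. LaSalle's principle for the period map gives GAS.

If $\lambda>0$, choose $\varepsilon>0$ such that $(1-\varepsilon)B-D$ has positive growth rate. A positive solution tending to $0$ would eventually satisfy $\dot x\ge((1-\varepsilon)B-D)x$, and so be unbounded. □

**Lemma 2** (superposition principle [17, Lemma 8.1.2 and Theorem 8.2.1]). Let a Borel family of probability measures $\pi_t$ on $\mathbb R^d$ solve $\partial_t\pi_t+\nabla\cdot(\bar v\pi_t)=0$ in distributions on a bounded time interval. Suppose $\iint|\bar v|^2d\pi_t\,dt<\infty$. Then $\pi_t$ has a weakly continuous version. For this version there is a random absolutely continuous path $\xi$ such that $\xi(t)$ has law $\pi_t$ for all $t$, and $\dot\xi=\bar v(t,\xi)$ almost everywhere. ■

The lemma applies on a circle by embedding the circle in the plane.

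For $\alpha\ge0$, define $\Psi(\alpha,\chi)=\inf_{r\in\mathbb R}(\alpha\cosh r-\chi r)$. Then $\Psi(0,0)=0$, and for $\alpha>0$,

$$\Psi(\alpha,\chi)=\alpha f(\chi^2/\alpha^2),\qquad f(r)=\sqrt{1+r}-\sqrt r\operatorname{arsinh}\sqrt r .$$

The derivative $f'(r)=-\operatorname{arsinh}(\sqrt r)/(2\sqrt r)$ is negative and increases from $-1/2$. Thus $f$ is decreasing and convex, and

$$\alpha-\frac{\chi^2}{2\alpha}\le\Psi(\alpha,\chi)\le\alpha .\tag{2}$$

For a symmetric Metzler matrix $L$, a probability vector $\mu\gg0$, an antisymmetric matrix $J$ and a vector $y\gg0$, set

$$\mathcal E(L,\mu,J)=\sum_iL_{ii}\mu_i+\sum_{i\ne j}\Psi\big(L_{ij}\sqrt{\mu_i\mu_j},\,J_{ij}/2\big),\qquad \mathcal H(\mu,y)=\sum_i\mu_i\log\frac{y_i}{\sqrt{\mu_i}} .$$

**Lemma 3.** Let these objects depend on time, with $y,\mu$ absolutely continuous, $\dot y=Ly$ and $\dot\mu=J\mathbf 1$. Then, almost everywhere,

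$$\tfrac d{dt}\mathcal H(\mu,y)\ge\mathcal E(L,\mu,J).$$

If $z\gg0$ satisfies $\dot z=-Lz$ and $z^\top y=1$, then the choice $\mu_i=y_iz_i$, $J_{ij}=L_{ij}(z_iy_j-y_iz_j)$ is admissible and gives equality. ■

*Proof:* Put $r_i=\log(y_i/\sqrt{\mu_i})$ and $\alpha_{ij}=L_{ij}\sqrt{\mu_i\mu_j}$. Since $\sum_i\dot\mu_i=0$, the derivative equals

$$\sum_{i,j}\big(\alpha_{ij}e^{r_j-r_i}+J_{ij}r_i\big)=\sum_{i,j}\Big(\alpha_{ij}\cosh(r_j-r_i)-\tfrac12J_{ij}(r_j-r_i)\Big).$$

The inequality follows term by term. For the stated choice, differentiation gives $\dot\mu=J\mathbf 1$. Moreover $J_{ij}/2=\alpha_{ij}\sinh(r_j-r_i)$, so every infimum is attained. □

## IV. Comparison of Schedules

Let $w$ have period $p$ and let $u$ have period $q$. While $w$ runs, imagine a pointer moving over the calendar of $u$. The pointer may pause, turn back or hurry, and it may be random.

**Definition 1.** A *clock* is a random absolutely continuous path $\xi:[0,p]\to\mathbb T_q$ with the following properties. Let $\tau$ be uniform on $[0,p]$ and independent of $\xi$, and put $\theta=\xi(\tau)$ and $v=\dot\xi(\tau)$. Then:

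- $\xi(0)$ and $\xi(p)$ have the same law;
- $\theta$ is uniform on $\mathbb T_q$;
- $\mathbb Ev^2<\infty$.

A clock is a *folding of $w$ onto $u$* if

$$\mathbb E[w(\tau)\mid\theta]=u(\theta),\tag{F1}$$

$$\mathbb E\Big[\frac{v^2}{c^\top w(\tau)}\,\Big|\,\theta\Big]\le\frac1{c^\top u(\theta)}\quad\text{for every }c\gg0 .\tag{F2}$$

For switching schedules these conditions reduce to

$$w(\tau)=u(\theta)\ \text{ almost surely},\qquad \mathbb E[v^2\mid\theta]\le1,\tag{3}$$

because a vertex of $\Delta$ is not an average of other points of $\Delta$. In words, the pointer always shows the current mode, and its mean-square speed at each position is at most one. The definition involves no network.

**Theorem 1.** For any two schedules $u,w$, the following are equivalent.

1. On every network satisfying Assumption 1, if $w$ eradicates then so does $u$.
2. On every such network, $\lambda(u)\le\lambda(w)$.
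3. There is a folding of $w$ onto $u$.

If they fail, then $\lambda(w)<0<\lambda(u)$ on a network with positive healing rates in which every $B_s$ is a weighted adjacency matrix of one ring. ■

We write $u\preceq w$ when these statements hold. The theorem rests on three propositions. The first is stated for matrices, since Section V needs it in that form.

**Proposition 1.** Let $L$ and $K$ be bounded measurable functions of periods $p$ and $q$, with symmetric Metzler values. Suppose that a clock satisfies $\mathbb E[L(\tau)\mid\theta]=K(\theta)$ and

$$\mathbb E\Big[\frac{v^2}{L_{ij}(\tau)+\varepsilon}\,\Big|\,\theta\Big]\le\frac1{K_{ij}(\theta)+\varepsilon}\qquad\text{for all }i\ne j,\ \varepsilon>0 .$$

Then $\lambda(K)\le\lambda(L)$. ■

*Proof:* See Appendix. □

For the converse we introduce obstructions to folding. A *test* is a triple $Z=(\varphi,V,R)$. Here $\varphi:\mathbb T_p\times\mathbb T_q\to\mathbb R$ and $V:\mathbb T_q\to\mathbb R^m$ are smooth, and

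$$R(\omega,\theta)=\sum_{k=1}^{d}\frac{\zeta_k(\theta)}{c_k^\top\omega},\qquad\omega\in\Delta,$$

for some $d\ge1$, smooth $\zeta_k>0$ and vectors $c_k\gg0$. Tests are closed under convex combinations. Define

$$U(Z)=\frac1q\int_0^q\big[u(\theta)^\top V(\theta)-R(u(\theta),\theta)\big]d\theta,$$

$$W(Z)=\frac1p\int_0^p\max_\theta\Big[\varphi_t+\frac{\varphi_\theta^2}{4R(w(t),\theta)}+w(t)^\top V(\theta)\Big]dt .$$

**Proposition 2.** If $W(Z)<U(Z)$ for some test, then the ring network described in Theorem 1 exists. ■

**Proposition 3.** If $W(Z)\ge U(Z)$ for every test, then there is a folding of $w$ onto $u$. ■

*Proofs:* See Appendix. □

*Proof of Theorem 1:* Given a folding, apply Proposition 1 to $L=\sum_sw_sL_s$ and $K=\sum_su_sL_s$, using (F2) with $c_s=(L_s)_{ij}+\varepsilon$. Thus 3 implies 2. By Lemma 1, 2 implies 1. If 3 fails, Propositions 3 and 2 produce the ring, and Lemma 1 shows that 1 fails on it. □

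**Remark 1.** The two known comparisons correspond to the simplest foldings. A motionless pointer at a uniform position folds any schedule onto its time average. For $\eta\ge1$, the pointer $\xi(t)=t/\eta$ folds $u(t/\eta)$ onto $u$. The next section uses pointers that turn back. ■

## V. Optimal Intermittent Control

Consider two modes, labeled $0$ (normal life) and $1$ (a campaign). They may differ arbitrarily in contacts and healing rates. During a campaign the controller may also add a dose $g(t)\in G$ to the healing rates, at cost $C(g(t))$. The set $G\subset\mathbb R^n_{\ge0}$ is compact and convex, and $C:G\to[0,\infty)$ is continuous and convex.

A *strategy* consists of a signal $\sigma:[0,\infty)\to\{0,1\}$, with finitely many switches in bounded intervals, and a measurable dose $g$. It need not be periodic. In (1) it gives

$$B=B_\sigma,\qquad D=D_\sigma+\sigma\operatorname{diag}(g).$$

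Let $\nu(T)$ be the number of campaigns meeting $[0,T]$. For $a,b>0$, a strategy is *within the budget* $(a,b,\kappa)$ if

$$\lim_{T\to\infty}\frac1T\int_0^T\sigma=\frac b{a+b},\qquad\limsup_{T\to\infty}\frac{\nu(T)}T\le\frac1{a+b},\tag{4}$$

$$\limsup_{T\to\infty}\frac1T\int_0^T\sigma\,C(g)\le\frac\kappa{a+b}.$$

A strategy is *regular* if campaigns of length $b$ alternate with pauses of length $a$, and every campaign uses the same dose profile $\bar g$, with $\bar g(t)=\bar g(b-t)$.

**Theorem 2.** Let the two modes satisfy Assumption 1. For every strategy within the budget, there is a regular strategy within the budget whose growth rate is at most

$$\liminf_{T\to\infty}\frac1T\log\|\Phi(T)\|,$$

where $\Phi$ is the transition matrix of $B-D$ under the given strategy. Moreover, if some strategy within the budget drives one nonzero initial state of (1) to the DFE, then a regular strategy within the budget makes the DFE GAS. ■

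*Proof:* See Appendix. □

**Remark 2.** A feedback law generates a strategy along each of its trajectories. Within these budgets, therefore, triggering campaigns by observed prevalence cannot achieve eradication where all regular strategies fail. Neither can varying the campaign lengths, nor rotating the doses among regions from one campaign to the next. ■

**Corollary 1.** Let Assumption 1 hold, with no added doses. Some signal satisfying (4) drives a nonzero state to the DFE if, and only if,

$$\rho(e^{bL_1}e^{aL_0})\le1.$$

In that case regular alternation makes the DFE GAS. ■

*Proof:* Combine Theorem 2 and Lemma 1. □

The proof of Theorem 2 also gives a matrix inequality. If $a_1,\dots,a_k\ge0$ have mean $a$ and $b_1,\dots,b_k\ge0$ have mean $b$, then

$$\rho\big(e^{b_kL_1}e^{a_kL_0}\cdots e^{b_1L_1}e^{a_1L_0}\big)\ge\rho\big(e^{bL_1}e^{aL_0}\big)^k .\tag{5}$$

Apply (5) to many cycles of one kind followed by equally many of another. Bounding the left side by norms and using Gelfand's formula shows that $\log\rho(e^{bL_1}e^{aL_0})$ is midpoint convex, hence convex, in $(a,b)$. The pairs $(a,b)$ that permit eradication thus form a convex set.

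The same test is exact for the sampled model of [1],

$$x(k+1)=x(k)+h\big((I-X(k))B_{\sigma(k)}-D_{\sigma(k)}\big)x(k).\tag{6}$$

Put $M_s=I+hL_s$, and read the integral in (4) as a sum. We use the step-size condition of [18], which is stronger than the one in [1].

**Theorem 3.** Let Assumption 1 hold. Suppose that $h>0$ and $h(D_s+B_s)\mathbf 1\le\mathbf 1$ for $s=0,1$, and that $a,b$ are positive integers. Some sequence $\sigma$ satisfying (4) drives a nonzero state of (6) to the DFE if, and only if,

$$\rho(M_1^bM_0^a)\le1.$$

In that case regular alternation makes the DFE GAS. ■

*Proof:* See Appendix. □

## VI. Limits of Regular Timing

The necessity part of Theorem 1 shows where regularity stops being a safe rule. Let $m\ge3$. Suppose that $w$ runs through the modes $1,\dots,m$ in this order, $k$ times per period, and spends time $t_{s,j}>0$ in mode $s$ during round $j$. Let $A_s$ and $H_s$ be the arithmetic and harmonic means of $t_{s,1},\dots,t_{s,k}$. For $\eta>0$, let $u_\eta$ be the rotation that always spends time $A_s/\eta$ in mode $s$.

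**Theorem 4.** For these schedules, $u_\eta\preceq w$ if, and only if,

$$\eta\ge\max_s\sqrt{A_s/H_s}.\qquad\blacksquare$$

*Proof:* See Appendix. □

We have $A_s>H_s$ unless the durations of mode $s$ are all equal. So for *every* irregular rotation of three or more modes, there is a network on which it eradicates while the rotation with averaged durations does not. By (5), this never happens with two modes.

Next suppose there are two modes, but switches are allowed only at the ends of unit slots, such as days. The mean lengths may then be unattainable. In analogy with queueing [19], one might expect the balanced sequence, which spreads the campaign days as evenly as possible, to be optimal. This is false.

**Proposition 4.** Consider the switching schedules of period $11$ given, slot by slot, by

$$u=00101010101,\qquad w=00110100101 .$$

Both have five campaign days, and $u$ is balanced. There is a ring network satisfying Assumption 1 on which $w$ eradicates and $u$ does not. ■

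*Proof:* See Appendix. □

## VII. Conclusion

For mean-field SIS epidemics on undirected networks, the network-independent comparisons between periodic schedules are exactly those given by foldings. This yields the optimality of regular campaigns with two modes, and the exact speed-up needed to regularize a rotation of more modes.

Three questions remain open. The separating rings may have many nodes and large rates, so more comparisons may hold when the size or the rates are bounded. Our sufficiency argument uses symmetry and does not cover directed networks. Finally, we do not know whether Theorem 2 has a counterpart for the stochastic SIS process.

## Appendix

### Proof of Proposition 1

Add $\varepsilon\mathbf 1\mathbf 1^\top$ to both $L$ and $K$. Growth rates are continuous in $\varepsilon$, so it suffices to treat these matrices, which we again call $L$ and $K$. Their off-diagonal entries are bounded away from zero. For $i\ne j$, the ratio $\ell=L_{ij}(\tau)/K_{ij}(\theta)$ satisfies

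$$\mathbb E[\ell\mid\theta]=1,\qquad\mathbb E[v^2/\ell\mid\theta]\le1.\tag{7}$$

Take the positive Floquet solutions of the system $K$ and of its adjoint, and form $\mu,J$ as in the equality case of Lemma 3. Both are $q$-periodic, and $\mu$ is Lipschitz and positive. Integrating the equality over a period gives

$$\lambda(K)=\mathbb E\,\mathcal E\big(K(\theta),\mu(\theta),J(\theta)\big).\tag{8}$$

Now let $y\gg0$ solve $\dot y=Ly$ with $y(p)=e^{p\lambda(L)}y(0)$. Since $\theta$ is uniform, almost every path spends zero time in the null set where $\mu'=J\mathbf 1$ fails. Lemma 3 therefore applies to $\mu(\xi(t))$ with current $\dot\xi(t)J(\xi(t))$.

Integrate over $[0,p]$ and take expectations, which are finite by (2). Because $\xi(0)$ and $\xi(p)$ have the same law, the expected increment of $\mathcal H$ is $p\lambda(L)$. Hence

$$\lambda(L)\ge\mathbb E\,\mathcal E\big(L(\tau),\mu(\theta),vJ(\theta)\big).\tag{9}$$

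The diagonal terms of (8) and (9) have equal expectations. For $i\ne j$, put $\alpha=K_{ij}\sqrt{\mu_i\mu_j}$ and $\chi=J_{ij}/2$, both evaluated at $\theta$. Apply Jensen's inequality to the conditional law weighted by $\ell$, and then use (7) and the monotonicity of $f$:

$$\mathbb E[\Psi(\ell\alpha,v\chi)\mid\theta]=\alpha\,\mathbb E\Big[\ell f\Big(\frac{v^2\chi^2}{\ell^2\alpha^2}\Big)\Big|\,\theta\Big]\ge\alpha f\Big(\frac{\chi^2}{\alpha^2}\mathbb E[v^2/\ell\mid\theta]\Big)\ge\Psi(\alpha,\chi).$$

Summing over $i\ne j$ shows that the right side of (9) is at least that of (8). □

### Proof of Proposition 2

*The ring.* Fix $N>0$, to be chosen later. Let $n\ge3$ be a multiple of $d$, and put $\ell=q/n$ and $\theta_i=i\ell$, with indices modulo $n$. To the edge $\{i,i+1\}$ assign the type $k\equiv i\pmod d$, and set

$$R_i(\omega)=\frac{d\,\zeta_k(\theta_i)}{c_k^\top\omega},\qquad\beta_i(\omega)=\frac1{4N\ell^2R_i(\omega)}.$$

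Define

$$(L[\omega]y)_i=\beta_i(\omega)(y_{i+1}-y_i)-\beta_{i-1}(\omega)(y_i-y_{i-1})+N\omega^\top V(\theta_i)y_i .$$

Each $\beta_i$ is linear in $\omega$. Thus $L[\omega]=\sum_s\omega_sL_s$, where each $L_s$ is symmetric and has positive off-diagonal entries exactly on the ring. For smooth $F$,

$$\ell\sum_{j=0}^{i-1}R_j(\omega)F(\theta_j)=\int_0^{i\ell}R(\omega,\theta)F(\theta)\,d\theta+O(\ell),\qquad0\le i\le n,\tag{10}$$

since the left side consists of $d$ Riemann sums of mesh $d\ell$. Below, $o(1)$ refers to $n\to\infty$ with all other parameters fixed, and is uniform in $i$ and $t$.

*Upper bound for $w$.* Put

$$Q=e^{-N\varphi},\qquad F(t,\theta)=\frac{Q_\theta(t,\theta)}{4NR(w(t),\theta)},$$

$$y_i(t)=Q(t,0)+4N\ell\sum_{j=0}^{i-1}R_j(w(t))\big(F(t,\theta_j)-\bar F(t)\big).$$

Here $\bar F(t)$ is the mean of the values $F(t,\theta_j)$ with weights $R_j(w(t))$. This choice makes $y_n=y_0$.

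On each $C^1$ piece of $w$, the Riemann sums in (10) converge together with their $t$-derivatives. Since $\int_0^qRF\,d\theta=0$ for every $t$, both $\bar F$ and its derivative are $o(1)$. Therefore

$$y_i=Q(t,\theta_i)+o(1),\qquad\dot y_i=Q_t(t,\theta_i)+o(1).$$

In particular, $y$ is positive for large $n$. It is $p$-periodic, and at each jump of $w$ its entries change by factors $1+o(1)$.

By construction, $\beta_i(y_{i+1}-y_i)=(F(t,\theta_i)-\bar F)/\ell$. Hence $(L[w]y)_i=F_\theta+Nw^\top V\,Q+o(1)$ at $(t,\theta_i)$. As $F=-\varphi_\theta Q/(4R)$, we get

$$\frac{(L[w]y)_i-\dot y_i}{y_i}=N\Big[\varphi_t+\frac{\varphi_\theta^2}{4R}+w^\top V\Big]-\partial_\theta\Big(\frac{\varphi_\theta}{4R}\Big)+o(1).$$

Let $\tilde y$ be a positive solution of the linear system. By the comparison principle for Metzler systems, the logarithmic growth rate of $\max_i\tilde y_i/y_i$ is at most the maximum over $i$ of the displayed expression. Integration over a period yields

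$$\limsup_{n\to\infty}\lambda(w)\le NW(Z)+C_1,\tag{11}$$

where $C_1$ does not depend on $N$.

*Lower bound for $u$.* Choose a smooth positive probability density $\psi$ on $\mathbb T_q$, so concentrated near $0$ that

$$U':=\frac1q\int_0^q\!\!\int_{\mathbb T_q}\big[u(t)^\top V(\theta)-R(u(t),\theta)\big]\psi(\theta-t)\,d\theta\,dt>W(Z).$$

This is possible because $U'\to U(Z)$ as $\psi$ concentrates. Put

$$\mu_i(t)=\int_{(i-1)\ell}^{i\ell}\psi(\theta-t)\,d\theta,\qquad J_{i+1,i}=-J_{i,i+1}=\psi(\theta_i-t),$$

and let all other entries of $J$ vanish. Then $\mu$ is $q$-periodic and $\dot\mu=J\mathbf 1$. By Lemma 3, applied to the positive Floquet solution, $\lambda(u)$ is at least the time average of $\mathcal E(L[u],\mu,J)$. By (2),

$$\mathcal E\ge N\sum_iu^\top V(\theta_i)\mu_i-\sum_i\beta_i\big(\sqrt{\mu_{i+1}}-\sqrt{\mu_i}\big)^2-\sum_i\frac{\psi(\theta_i-t)^2}{4\beta_i\sqrt{\mu_i\mu_{i+1}}}.$$

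Each squared difference is $O(\ell^3)$. The middle sum is therefore at most $C_2/N$, with $C_2$ independent of $n$ and $N$. The last sum equals $N\ell\sum_iR_i(u(t))\psi(\theta_i-t)+o(1)$. Using (10), we obtain

$$\liminf_{n\to\infty}\lambda(u)\ge NU'-C_2/N.\tag{12}$$

*Choice of the rates.* Fix $N$ so large that some number $\gamma$ satisfies

$$NW(Z)+C_1<\gamma<NU'-C_2/N.$$

Replace every $L_s$ by $L_s-\gamma I$. By (11) and (12), $\lambda(w)<0<\lambda(u)$ for large $n$. The edge weights grow like $n^2$, so all diagonal entries are negative for large $n$. Take $B_s$ to be the off-diagonal part of $L_s$ and $-D_s$ its diagonal. □

### Proof of Proposition 3

Let $\mathcal P$ be the convex set of probability measures on $\mathbb T_p\times\mathbb T_q\times\mathbb R$, with coordinates $(t,\theta,v)$, under which $t$ is uniform and $v^2$ is integrable. Define

$$\Lambda(\pi,Z)=\int\big[\varphi_t+v\varphi_\theta+w(t)^\top V(\theta)-v^2R(w(t),\theta)\big]d\pi-U(Z).$$

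This function is affine in each argument. Take $v=\varphi_\theta/(2R)$, and for each $t$ take the best $\theta$ on a fine grid. This shows that

$$\sup_\pi\Lambda(\pi,Z)=W(Z)-U(Z)\ge0.\tag{13}$$

Given tests $Z_1,\dots,Z_k$ and $\varepsilon>0$, some $\pi$ satisfies $\Lambda(\pi,Z_j)\ge-\varepsilon$ for all $j$. Otherwise the convex set $\{(\Lambda(\pi,Z_j))_j:\pi\in\mathcal P\}$ would miss $[-\varepsilon,\infty)^k$. A separating hyperplane would then give a convex combination $Z$ of these tests with $\sup_\pi\Lambda(\pi,Z)\le-\varepsilon$, contrary to (13).

The triple $(0,0,1)$ is a test, obtained with $c_1=\mathbf 1$, and for it $\Lambda=1-\int v^2d\pi$. Including this test and taking $\varepsilon\le1$ places the measures just found in the weakly compact set

$$\Big\{\pi\in\mathcal P:\int v^2d\pi\le2\Big\}.$$

On this set each $\Lambda(\cdot,Z)$ is upper semicontinuous. Indeed, $v$ is uniformly integrable, $v^2R\ge0$, and the jump times of $w$ are null for every $\pi$. The finite intersection property gives one $\pi$ with $\Lambda(\pi,Z)\ge0$ for all tests.

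Since $\varphi$ and $V$ can be multiplied by arbitrary real numbers,

$$\int(\varphi_t+v\varphi_\theta)\,d\pi=0,\qquad\int w(t)^\top V(\theta)\,d\pi=\frac1q\int_0^qu^\top V\,d\theta.\tag{14}$$

Taking $V$ with equal components shows that $\theta$ is uniform. General $V$ then gives (F1) under $\pi$. The tests $(0,0,\zeta(\theta)/c^\top\omega)$ give (F2) under $\pi$.

It remains to produce paths. Let $\pi_t$ be the conditional law of $\theta$ given $t$, and let $\bar v=\mathbb E_\pi[v\mid t,\theta]$. The first identity in (14) is the continuity equation for $(\pi_t,\bar v)$, periodic in $t$. The continuous version of $\pi_t$ is therefore periodic too.

Lemma 2 gives a random path $\xi$ with these marginals and with velocity $\bar v$. The pair $(\tau,\xi(\tau))$ has the law of $(t,\theta)$ under $\pi$, and $\bar v^2\le\mathbb E_\pi[v^2\mid t,\theta]$. Hence $\xi$ is a folding. □

### Proof of Theorem 2

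*Step 1: a folding.* Consider first a periodic strategy with campaigns of lengths $b_1,\dots,b_k$ and pauses of lengths $a_1,\dots,a_k$. Zero lengths are allowed. Let $\bar b,\bar a>0$ be the means, and put the time origin at a switch. We construct a path that is at $0$ at every switch.

Call a campaign short if $b_j\le\bar b$, and long otherwise. During a short campaign, the path goes from $0$ to $b_j/2$ and back at unit speed. For $0<\theta<\bar b/2$, let $S(\theta)$ count the campaigns with $b_j/2\le\theta$. Then

$$2\int_0^{\bar b/2}S=\sum_{\rm short}(\bar b-b_j)=\sum_{\rm long}(b_j-\bar b)=:E .$$

During a long campaign, the path goes to $\bar b/2$ and back, with speed

$$\Big(1+\frac{b_j-\bar b}{E}S(\theta)\Big)^{-1}\le1$$

at position $\theta$. This takes time exactly $b_j$. If $E=0$, there are no long campaigns and $S=0$.

The density of time spent at $\theta\in(0,\bar b/2)$ is

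$$2\big(\#\text{short}-S(\theta)\big)+2\big(\#\text{long}+S(\theta)\big)=2k .$$

Treat the pauses in the same way on $(-\bar a/2,0)$. Finally, with probability $1/2$, replace the whole path $\xi$ by $\bar b-\xi$. The result is a clock on $\mathbb T_{\bar a+\bar b}$ with $|v|\le1$. Almost surely, $\theta\in(0,\bar b)$ exactly when $\sigma(\tau)=1$.

On $(0,\bar b)$, define $\bar g(\theta)=\mathbb E[g(\tau)\mid\theta]$. This profile takes values in $G$, and it is symmetric because of the random reflection. By Jensen's inequality, the regular strategy $(\bar a,\bar b,\bar g)$ has no greater cost per unit time than the given one.

Let $K$ be the matrix $B-D$ of this regular strategy, and $L$ that of the given strategy. The off-diagonal entries of $L(\tau)$ and $K(\theta)$ agree almost surely, and $\mathbb E[L(\tau)\mid\theta]=K(\theta)$. Proposition 1 gives $\lambda(K)\le\lambda(L)$. Without doses, this is (5).

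*Step 2: arbitrary strategies.* Let $T\to\infty$ along a sequence attaining the lower limit in the theorem. Repeat the restriction of the strategy to $[0,T]$ periodically. Add empty campaigns and pauses until there are

$$k_T=\max\{\nu(T),\lceil T/(a+b)\rceil\}$$

of each. By (4), the means satisfy $\bar a_T\to a$ and $\bar b_T\to b$. Step 1 gives a regular strategy $(\bar a_T,\bar b_T,\bar g_T)$ whose growth rate is at most

$$T^{-1}\log\rho(\Phi(T))\le T^{-1}\log\|\Phi(T)\|.$$

Rescale the profiles to $[0,1]$ and pass to a weak-* convergent subsequence. The limit is symmetric and takes values in $G$. It meets the dose budget, since a convex cost is weakly lower semicontinuous. The transition matrices over one period converge, by the Arzelà–Ascoli theorem applied to their integral equations. Hence the growth rates converge, which proves the first assertion.

*Step 3: the nonlinear model.* Suppose that a nonzero solution of (1) tends to $0$, and fix $\varepsilon\in(0,1)$. The solution is positive for $t>0$, and eventually satisfies $\dot x\ge((1-\varepsilon)B-D)x$. The transition matrix of $(1-\varepsilon)B-D$ is therefore bounded.

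Apply Step 2 to the modes $((1-\varepsilon)B_s,D_s)$. It gives a regular strategy within the budget whose growth rate for these modes is nonpositive. Let $\varepsilon\to0$ and use the same compactness argument. The limit is a regular strategy within the budget with $\lambda\le0$ for the original modes. Lemma 1 completes the proof. □

### Proof of Theorem 3

The step-size condition makes $[0,1]^n$ invariant. It also makes each $M_s$ nonnegative and diagonally dominant with positive diagonal, hence positive semidefinite. Positive coordinates of (6) stay positive and make their neighbors positive. Thus nonzero solutions are eventually positive. Write $\rho=\rho(M_1^bM_0^a)$.

*Sufficiency.* We have $x(k+1)\le M_{\sigma(k)}x(k)$, strictly in every coordinate when $x(k)\gg0$. Suppose $\rho\le1$ and use regular alternation. The left Perron vector of the product over one period gives a linear function that is nonincreasing under the period map, and strictly decreasing at positive states. LaSalle's principle gives GAS.

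*Necessity.* Choose $y,z\gg0$ with

$$M_0^ay=z,\qquad M_1^bz=\rho y,\qquad y^\top z=1,$$

and put $\mu_i=y_iz_i$. For a symmetric nonnegative matrix $K$ with positive diagonal, define

$$S_K(r)=\log(r^\top Kr)-\sum_i\mu_i\log\frac{r_i^2}{\mu_i},\qquad\phi(K)=\inf_{r\gg0}S_K(r).$$

Jensen's inequality gives $\phi(I)=0$, so $\phi(K)\ge\log\min_iK_{ii}$ is finite. Below, products, quotients and roots of vectors are entrywise. Symmetry of $K$ and the arithmetic–geometric mean inequality give

$$r^\top Kr'\ge(\sqrt{rr'})^\top K\sqrt{rr'}.\tag{15}$$

We need three facts.

(a) *For every $x\gg0$, $\sum_i\mu_i\log((Kx)_i/x_i)\ge\phi(K)$.* Take $r=\mu/(Kx)$, so that $r^\top Kx=1$. By (15), $S_K(\sqrt{rx})$ is at most the left side.

(b) *The sequence $k\mapsto\phi(M_s^k)$, $k\ge0$, is convex.* For $k\ge1$, the Cauchy–Schwarz inequality for the form $M_s^{k-1}$ gives

$$(r^\top M_s^{k+1}r)(r'^\top M_s^{k-1}r')\ge(r^\top M_s^kr')^2 .$$

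With (15), this yields $S_{M_s^{k+1}}(r)+S_{M_s^{k-1}}(r')\ge2S_{M_s^k}(\sqrt{rr'})$. Now take infima.

(c) *$\phi(M_0^a)+\phi(M_1^b)\ge\log\rho$.* The numbers $y_i(M_0^a)_{ij}y_j$ form a probability distribution with both marginals equal to $\mu$. Jensen's inequality gives $\log(r^\top M_0^ar)\ge2\sum_i\mu_i\log(r_i/y_i)$. Hence

$$\phi(M_0^a)\ge\sum_i\mu_i\log(z_i/y_i).$$

The distribution $z_i(M_1^b)_{ij}z_j/\rho$ similarly gives $\phi(M_1^b)\ge\log\rho+\sum_i\mu_i\log(y_i/z_i)$. Add the two bounds.

By (b), there are supporting lines $\phi(M_s^k)\ge\alpha_sk-\gamma_s$, with equality at $k=a$ for $s=0$ and at $k=b$ for $s=1$. Taking $k=0$ shows that $\gamma_s\ge0$.

Let $\tilde x\gg0$ solve the linear system under a sequence satisfying (4), and let $T_s$ be the time spent in mode $s$ before $T$. Applying (a) to each run of equal modes gives

$$\sum_i\mu_i\log\frac{\tilde x_i(T)}{\tilde x_i(0)}\ge\alpha_0T_0+\alpha_1T_1-(\gamma_0+\gamma_1)(\nu(T)+1).$$

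By (4) and (c), $\liminf_T T^{-1}\log\|\tilde x(T)\|\ge(a+b)^{-1}\log\rho$. The same holds from any initial time.

Solutions of (6) satisfy $x(k+1)\ge(1-\|x(k)\|_\infty)M_{\sigma(k)}x(k)$. If $\rho>1$, a positive solution tending to $0$ would therefore grow exponentially, which is impossible. □

### Proof of Theorem 4

For switching schedules, call a maximal interval on which $w$ is constant a *phase*. Call the closure of such an interval of $u$ an *arc*. Put the time origin at a switch of $w$.

By (3) and continuity, a folding almost surely stays, throughout each phase, in a single arc with the same mode. At each switch it lies at an endpoint shared by arcs of the two modes concerned. This includes the times $0$ and $p$, because $\xi(0)$ and $\xi(p)$ have the same law.

*Necessity.* The schedule $u_\eta$ has one arc for each mode, of length $l_s=A_s/\eta$. Since $m\ge3$, consecutive arcs share exactly one point. Every phase of mode $s$ must therefore cross its whole arc. By Cauchy–Schwarz, it contributes at least $l_s^2/t_{s,j}$ to $\int\dot\xi^2$. Integrating the speed condition in (3) over this arc gives

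$$\sum_j\frac{l_s^2}{t_{s,j}}\le\sum_jt_{s,j}.$$

This says $l_s^2\le A_sH_s$, that is, $\eta^2\ge A_s/H_s$.

*Sufficiency.* Let $\xi$ cross arc $s$ in round $j$ at the constant speed $l_s/t_{s,j}$. The density of time spent in the arc is $\sum_jt_{s,j}/l_s=k\eta$. This does not depend on $s$, so $\xi$ is a clock. On arc $s$,

$$\mathbb E[v^2\mid\theta]=\frac1{k\eta}\sum_j\frac{l_s}{t_{s,j}}=\frac{A_s}{\eta^2H_s}\le1 .$$

Thus (3) holds. □

### Proof of Proposition 4

By Theorem 1, it suffices to show that no folding exists. Suppose $\xi$ is one, and use the observations at the start of the preceding proof. Since $p=q$, the expected time that $\xi$ spends in a set equals the length of that set.

The schedule $u$ has ten arcs. One has length $2$ and mode $0$; call it the long arc. The others have length $1$. The schedule $w$ has eight phases $P_0,\dots,P_7$, of lengths $2,2,1,1,2,1,1,1$. The even phases have mode $0$. Consecutive phases occupy adjacent arcs.

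Let $Y$ be the number of phases spent in the long arc. Let $A_\varepsilon$ be the part of this arc within distance $\varepsilon$ of its ends. Since $\mathbb E[|v|\mid\theta]\le1$,

$$\mathbb E\int_0^{11}|\dot\xi|\,1_{A_\varepsilon}(\xi)\,dt\le2\varepsilon .$$

Each phase counted by $Y$ starts and finishes at an end of the arc. It almost surely enters the interior, because the ends receive zero time. It therefore contributes at least $2\varepsilon$ to the integral for all small $\varepsilon$. Fatou's lemma gives $\mathbb EY\le1$.

The expected time in the long arc is $2$, and no phase is longer than $2$. Hence only $P_0$ and $P_4$ can occupy it, with probabilities $\alpha$ and $1-\alpha$, say.

If $P_4$ occupies the long arc, then $P_3$ and $P_5$ occupy its neighbors. Likewise $P_1$ and $P_7$ each occupy a neighbor with probability at least $\alpha$. For $P_7$ this uses the equality in law of $\xi(0)$ and $\xi(11)$. The two neighbors have total length $2$, so

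$$2\ge3\alpha+2(1-\alpha).$$

Thus $\alpha=0$, and $P_4$ occupies the long arc almost surely.

Every phase is within four steps of $P_4$. The arc five steps from the long arc is therefore never occupied. This contradicts the uniformity of $\theta$. □
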